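\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficient estimation from the double points of a two-factor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
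We study the two-factor model for forward prices of F\'eron, Gruet and Hoffmann when the correlation between the factors is unspecified and the short-term volatility is an unknown function of the prices, of H\"older regularity $\alpha>1$. Two contracts are observed $n$ times on a fixed interval. The effect of time to maturity can be separated from that of the price level because a planar diffusion has double points. We prove that the minimax rate for the time to maturity parameter is $\sqrt{(\log n)/n}$, for every $\alpha$, and we determine the exact asymptotic minimax risk. The efficient information is $4(\alpha+1)$ times a weighted self-intersection local time of the price path. An explicit estimator attains the bound and satisfies a feasible central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and setting}

Forward prices of electricity become more volatile as delivery approaches. F\'eron, Gruet and Hoffmann \cite{FGH} measure this effect by the parameter $\vartheta>0$ in the model
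\begin{equation}\label{model}
dX_t^j=b_t^j\,dt+e^{-\vartheta(T_j-t)}\sigma_t\,dB_t+\overline\sigma_t\,d\overline B_t,\qquad j=1,2.
\end{equation}
The log-prices $X=(X^1,X^2)$ start from a fixed point and are observed at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$ and $T\le T_1<T_2$ are fixed. For independent Brownian motions $B$ and $\overline B$, they estimate $\vartheta$ at the rate $\Delta_n^{1/2}$ and find the best asymptotic variance.

Their method depends on the orthogonality of the two factors, as does efficient high-frequency regression in general \cite{LTT}. Yet correlated short-term and long-term factors are common in commodity modelling \cite{SS}. If the correlation is left unspecified along with the volatilities, $\vartheta$ is not identifiable. Indeed the loading matrix
\[
K_\vartheta(t)=\begin{pmatrix}e^{-\vartheta(T_1-t)}&1\\ e^{-\vartheta(T_2-t)}&1\end{pmatrix}
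\]
is invertible, so every positive definite covariance process is compatible with every $\vartheta$.

In the simulations of \cite{FGH}, the volatilities are functions of the current prices. This suggests a question. \emph{If the short-term volatility is an unknown function of the prices, how accurately can one path separate the effect of time to maturity from the effect of the price level?} We take
\[
\sigma_t=\sigma(X_t),\qquad \overline\sigma_t=\overline\sigma(t,X_t),\qquad d\langle B,\overline B\rangle_t=\rho(t,X_t)\,dt,
\]
with $\sigma$, $\overline\sigma$ and $\rho$ unknown. Let $c(t,x)$ be the diffusion matrix of $X$ and $\be=(1,-1)^\top$. The spread $X^1-X^2$ has spot variance
\begin{equation}\label{constraint}
V(t,x):=\be^\top c(t,x)\be=e^{2\vartheta t}v(x),
\end{equation}
where $v=(e^{-\vartheta T_1}-e^{-\vartheta T_2})^2\sigma^2$. Conversely, every positive definite field $c$ of the form \eqref{constraint} comes from such a model.

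The problem resembles a partially linear regression \cite{Rob} on the trend $t$ and an unknown function of $X_t$. It has three unusual features.
\begin{enumerate}
\item The parameter is identified at the double points of the path: if $X_s=X_t$, the ratio of the two spot variances is $e^{2\vartheta(t-s)}$. However, the times involved form a Lebesgue null set. Time can be approximated arbitrarily well by a smooth function of the position, and the usual efficient information vanishes.
\item The least favourable direction for the nuisance function depends on the whole path, whereas $\sigma$ is fixed before the path is drawn.
\item The design and the noise come from the same process. The efficient weight of an increment depends on where the path goes afterwards.
\end{enumerate}

Efficient estimation of a parametric diffusion coefficient is well understood \cite{GJ,Gob}. Partially linear models with integrated regressors have been studied when the unknown function acts on a scalar index \cite{DGT}, and ordinary local time then appears in the limit. On the probabilistic side, the closest result is Le Gall's theorem \cite{LG} that the rescaled area of the intersection of planar Wiener sausages converges to the intersection local time; see \cite{Ros} for intersection local times of diffusions. We are not aware of earlier work in which an intersection local time is a Fisher information.

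\subsection{Main results and organisation of the paper}

In Section~\ref{sec:info} we measure how well a function of the position can tell the time. Let
\begin{equation}\label{defR}
R(h)=\inf\Big\{\int_0^T\big(t-f(X_t)\big)^2dt\;:\;f:\R^2\to[0,T],\ \mathrm{Lip}(f)\le 1/h\Big\}.
\end{equation}
Theorem~\ref{thm:time} shows that $\log(1/h)R(h)\to J$ as $h\to0$, where $J>0$ is an explicitly weighted self-intersection local time of $X$. Section~\ref{sec:pilot} provides a preliminary estimator of $V$.

Section~\ref{sec:eff} contains the main result. We construct an estimator such that
\[
(\Delta_n\log n)^{-1/2}(\widehat\vartheta_n-\vartheta)\to\cN\Big(0,\frac1{4(\alpha+1)J}\Big)
\]
stably in law, where $\alpha>1$ is the regularity of $\sigma$ (Theorem~\ref{thm:upper}). Neither the rate nor the variance can be improved (Theorem~\ref{thm:lower}). Thus the regularity of the nuisance function has no effect on the rate, but it enters the efficiency bound. The proofs are in Section~\ref{sec:proofs}, with three lemmas proved in the Appendix.

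\section{Construction of the estimators and convergence results}

Fix $\alpha>1$ and $M>1$. Let $\cC$ be the set of positive definite fields $c$ on $[0,T]\times\R^2$ for which $\|c\|_\infty$, $\|c^{-1}\|_\infty$ and the Lipschitz constant in $(t,x)$ are smaller than $M$. Matrices carry the operator norm. We write $\|\cdot\|_{C^\alpha}$ for the H\"older norm involving the derivatives of order less than $\alpha$.

\begin{assumption}\label{ass}
The parameter $\theta=(\vartheta,c)$ belongs to the set $\Theta$ of pairs such that $M^{-1}<\vartheta<M$, $c\in\cC$, and \eqref{constraint} holds with $\|v\|_{C^\alpha}<M$.
\end{assumption}

We take $M$ large enough for $\Theta$ to be nonempty. The law of $X$ when $b=0$ is denoted by $\P_\theta$. We work with $b=0$ except in Theorem~\ref{thm:upper}~(3).

\subsection{The information carried by the double points}\label{sec:info}

Let $Q_h(x)$ be the square of the grid $h\Z^2$ that contains $x$, and let $\delta_x^h=h^{-2}\one_{Q_h(x)}$. The approximate self-intersection local time is the random measure
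\[
\cL_h(\psi)=\int_{\R^2}dx\iint_{0<s<t<T}\psi(s,t,x)\,\delta_x^h(X_s)\,\delta_x^h(X_t)\,ds\,dt.
\]
Set $m=\big(\pi\sqrt{\det c}\big)^{-1}$ and
\[
\psi_c(s,t,x)=(t-s)^2\int_0^\infty\frac{d\lambda}{(1+\lambda m(s,x))^2(1+\lambda m(t,x))^2}.
\]

\begin{thm}\label{thm:time}
There is a random variable $J$ such that, as $h\to0$,
\[
\cL_h(\psi_c)\to J\qquad\text{and}\qquad\log(1/h)\,R(h)\to J
\]
in $L^1$, uniformly over $c\in\cC$. Moreover $\E[J]\le C$ and $\P(J\le\eps)\le C\exp(-\eps^{-1/3}/C)$ for all $\eps>0$, with $C=C(M,T)$. The law of $J$ is continuous in $c$ for the uniform norm.
\end{thm}

\begin{rk}
Theorem~\ref{thm:time} does not use \eqref{constraint}. For a standard planar Brownian motion it gives, in the usual formal notation,
\[
J=\frac\pi3\iint_{0<s<t<T}(t-s)^2\,\delta(X_t-X_s)\,ds\,dt,\qquad \E[R(h)]\sim\frac{T^3}{36\log(1/h)}.
\]
\end{rk}

\subsection{Preliminary estimation of the volatility function}\label{sec:pilot}

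\subsubsection*{Construction of an estimator}

Write $x_i=X_{t_i}$ and $Y_i=\Delta_n^{-1}\big(\be^\top(x_{i+1}-x_i)\big)^2$. Set
\[
\omega=e^{\sqrt{\log n}},\qquad H=n^{-1/(\alpha+1)},\qquad \tau=He^{-(\log n)^{3/4}}.
\]
Every power of $\log n$ is negligible with respect to every positive power of $\omega$, and every power of $\omega$ is negligible with respect to $H/\tau=n^{o(1)}$.

We cut $[0,T]$ into \emph{windows} of length $H$, and each window into \emph{blocks} of length $\tau$. The \emph{pilot interval} of the block $[s,s+\tau]$ is $[s,s+\tau/\omega]$. These lengths are rounded so that all endpoints are observation times, and an incomplete last window is discarded. This affects none of the estimates and is ignored in the notation.

For the window $[a,a+H]$, let $\bz_a(t,x)$ be the vector of monomials of degree less than $\alpha$ in the three variables $\big((t-a)/H,(x-X_a)/\sqrt H\big)$. Let $G_a$ be the average of $\bz_a\bz_a^\top(t_i,x_i)$ over the increments contained in the pilot intervals of the window. The window is \emph{good} if the smallest eigenvalue of $G_a$ is at least $1/\omega$. In that case we regress $Y_i$ on $\bz_a(t_i,x_i)$ by least squares over the same increments. We denote by $\widehat V_a(t,x)$ the fitted polynomial, truncated to $[2/M,2M]$.

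\subsubsection*{Convergence result}

\begin{prop}\label{prop:pilot}
Under Assumption~\ref{ass}, there is $C=C(\alpha,M,T)$ such that each window is good with probability at least $1-C\omega^{-1/C}$. With probability tending to $1$, uniformly over $\Theta$, all good windows satisfy
\[
|\widehat V_a(t,x)-V(t,x)|\le\omega^CH^{\alpha/2}\qquad\text{for }t\in[a,a+H],\ |x-X_a|\le\omega\sqrt H.
\]
\end{prop}

\subsection{Efficient estimation of $\vartheta$}\label{sec:eff}

Set
\[
r_n=(\Delta_n\log n)^{1/2},\qquad I=4(\alpha+1)J,
\]
and let $\cN$ be a standard Gaussian variable independent of $X$.

\subsubsection*{Lower bounds}

We call $\theta_0=(\vartheta_0,c_0)\in\Theta$ \emph{smooth} if $c_0$ has bounded $x$-derivatives of every order. Let $U_\eps(\theta_0)$ be the set of $\theta\in\Theta$ such that $|\vartheta-\vartheta_0|+\|c-c_0\|_\infty+\|v-v_0\|_{C^\alpha}<\eps$.

\begin{thm}\label{thm:lower}
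Let $\theta_0$ be smooth, let $\eps,u>0$, and let $\widetilde\vartheta_n$ be any sequence of estimators.
\begin{enumerate}
\item We have
\[
\liminf_{n\to\infty}\sup_{\theta\in U_\eps(\theta_0)}\P_\theta\big(|\widetilde\vartheta_n-\vartheta|>ur_n\big)\ge\P_{\theta_0}\big(|\cN|>u\sqrt I\big).
\]
\item Suppose that $\overline\sigma$ and $\rho$ do not depend on $t$ under $\theta_0$, and restrict the supremum to the parameters with this property. The lower limit is then at least $1-Cu$, where $C$ does not depend on $\eps$, $u$ or the estimators.
\end{enumerate}
\end{thm}

The second statement shows that the logarithm is not due to the time dependence allowed in $\overline\sigma$ and $\rho$. Both statements apply at the model with constant volatilities and independent factors.

\subsubsection*{Construction of an efficient procedure}

We centre the time variable by its conditional mean given the position, as in \cite{Rob}. The conditional mean is computed given the pilot observations, so that it follows the realised path down to the scale $\sqrt\tau$.

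Let $\cI$ be the set of $i$ such that $t_i\in[s+2\tau/\omega,\,s+\tau-\tau/\omega]$ for some block $[s,s+\tau]$ of a good window. For such a block, let $\widehat c$ be the realised covariance per unit time on its pilot interval, with eigenvalues truncated to $[1/M,M]$. Consider the Brownian bridge with diffusion matrix $\widehat c$ that joins the observations at times $s+\tau/\omega$ and $s+\tau$. Let $\widehat q_i$ be its Gaussian density at time $t_i$. Define
\[
\bar t(x)=\frac{\sum_{i\in\cI}t_i\,\widehat q_i(x)}{\sum_{i\in\cI}\widehat q_i(x)},\qquad w_i=t_i-\bar t(x_i).
\]
For $i\in\cI$ in the window starting at $a$, put
\[
\widehat V^i=\widehat V_a(t_i,x_i),\qquad Z_i=\log\widehat V^i+Y_i/\widehat V^i-1.
\]
Finally, among the starting times $a$ of good windows, let $a(x)$ be the first that minimises $|x-X_a|$. Our estimator is
\[
\widehat\vartheta_n=\frac{\sum_{i\in\cI}w_i\big(Z_i-\log\widehat V_{a(x_i)}(a(x_i),x_i)\big)}{2\sum_{i\in\cI}w_i\,(t_i-a(x_i))},
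\]
and it is set to $0$ if the denominator vanishes.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item Uniformly over $\Theta$, we have $2r_n^2\sum_{i\in\cI}w_i^2\to I$ in probability and
\[
\Big(2\sum_{i\in\cI}w_i^2\Big)^{1/2}(\widehat\vartheta_n-\vartheta)\to\cN\quad\text{in law}.
\]
\item For every $u>0$,
\[
\lim_{n\to\infty}\inf_{\widetilde\vartheta_n}\sup_{\theta\in\Theta}\P_\theta\big(|\widetilde\vartheta_n-\vartheta|>ur_n\big)=\sup_{\theta\in\Theta}\P_\theta\big(|\cN|>u\sqrt I\big),
\]
and $\widehat\vartheta_n$ attains this limit. The limit tends to $1$ as $u\to0$ and to $0$ as $u\to\infty$.
\item For every $\theta\in\Theta$ and every progressively measurable drift with $\int_0^T|b_t|^2dt<\infty$ almost surely, $r_n^{-1}(\widehat\vartheta_n-\vartheta)\to I^{-1/2}\cN$ stably in law.
\end{enumerate}
\end{thm}

\begin{rk}
The procedure uses $\alpha$ and $M$, although the variance $1/I$ does not depend on $M$. The condition $\alpha>1$ ensures that the number of blocks is much smaller than $\sqrt n$; we do not treat $\alpha\le1$. The tuning sequences are chosen for the asymptotic analysis, and we make no claim about small samples. Combining sample splitting with an undersmoothed weight is an idea from the theory for independent data, see \cite{NR}.
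\end{rk}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Constants $C$ may change from line to line. All bounds and limits are uniform in the parameter; equivalently, the parameter may vary with $n$ or $h$. We extend $c$ beyond $T$ by $c(t,\cdot)=c(T,\cdot)$.

Let $p$ be the transition density of $X$, and let $\phi_A$ be the centred Gaussian density with covariance $A$. For $0<u\le T+1$ and $j=0,1,2$,
\begin{align}
&p(s,x;s+u,y)\ge C^{-1}u^{-1}e^{-C|x-y|^2/u},\qquad|\nabla_x^jp(s,x;s+u,y)|\le Cu^{-1-j/2}e^{-|x-y|^2/(Cu)},\label{heat}\\
&|p(s,x;s+u,y)-\phi_{uc(s,x)}(y-x)|\le Cu^{-1/2}e^{-|x-y|^2/(Cu)}.\label{frozen}
\end{align}
For \eqref{heat}, see \cite[Theorem~1.2]{MPZ}. The bound \eqref{frozen} follows from the parametrix series in \cite[Proposition~1 and (2.10)]{KKM}, with H\"older exponent $1$; moving the freezing point to $(s,x)$ produces an error of the same order. By the Chapman--Kolmogorov equation, these bounds imply that the densities are equicontinuous on compact subsets of $\{u>0\}$.

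Let $\Omega_n$ be the event on which $\sup_t|X_t|\le\omega/2$ and $X$ oscillates by at most $\omega\sqrt u$ on every interval of length $u\in\{\Delta_n,\tau,H\}$. The exponential martingale inequality gives $\P(\Omega_n^c)\le Cne^{-\omega^2/C}$.

Put $V_i=V(t_i,x_i)$ and $\epsilon_i=(Y_i-\E[Y_i|x_i])/V_i$. Since $X$ is a martingale, a Taylor expansion of $v$ gives
\begin{equation}\label{Ybias}
Y_i=V_i(1+\epsilon_i)+O\big(\Delta_n^{(\alpha\wedge2)/2}\big).
\end{equation}
Given $x_i$, the increment $x_{i+1}-x_i$ is sub-Gaussian at scale $\Delta_n^{1/2}$. It differs from a centred Gaussian vector with covariance $\Delta_nc(t_i,x_i)$ by $O(\Delta_n)$ in every $L^q$. Hence
\begin{equation}\label{epsmom}
\E[e^{|\epsilon_i|/C}|x_i]\le2,\qquad\E[\epsilon_i^2|x_i]=2+O(\Delta_n^{1/2}),\qquad\E[\epsilon_i(x_{i+1}-x_i)|x_i]=O(\Delta_n).
\end{equation}

The following lemma allows weights that depend on the future of the path.

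\begin{lem}\label{lem:clt}
Let $S\subset\{0,\dots,n\}$ be a deterministic set that contains $0$ and $n$ and is a union of at most $n^{1/2-\eps}$ runs of consecutive integers, for a fixed $\eps>0$. Let $\cG=\sigma(x_i,i\in S)$ and $\cH_i=\cG\vee\sigma(x_0,\dots,x_i)$. Let the weights $w_i$ be uniformly bounded and $\cH_i$-measurable, with $w_i=0$ if $\{i,i+1\}\subset S$. Then
\[
r_n\sum_iw_i\epsilon_i=\cM_n+o_{L^1}(1),\qquad\text{where}\quad\E[\cM_n^2]\le2r_n^2\,\E\sum_iw_i^2+o(1).
\]
Suppose in addition that $2r_n^2\sum_iw_i^2-I_n\to0$ in probability, where $I_n$ is $\cG$-measurable and $I_n$ and $1/I_n$ are tight. Then the conditional law of $\cM_n/\sqrt{I_n}$ given $\cG$ converges in probability to the standard Gaussian law.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:time}}

Write $L=\log(1/h)$ and
\[
\ell_h(x)=L^{-1}\int_0^T\delta_x^h(X_u)\,du.
\]
Let $\Gamma$ and $\Gamma'$ be independent with density $ze^{-z}$ on $(0,\infty)$. For a function $g$, set
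\[
\langle g\rangle(s,t,x)=\E\,g\big(m(s,x)\Gamma+m(t,x)\Gamma'\big).
\]
The identity $1/z=\int_0^\infty e^{-\lambda z}d\lambda$ shows that $\psi_c=(t-s)^2\langle1/z\rangle$. The next lemma is a form of the Kallianpur--Robbins law \cite{KR} at a double point. Each of the four branches issuing from the point contributes an independent exponential variable.

\begin{lem}\label{lem:moments}
Let $P$ be a polynomial and $\delta>0$. As $h,h'\to0$,
\[
\cL_h\big(\psi P(\ell_h)\big)-\cL_h\big(\psi\langle P\rangle\big)\to0\qquad\text{and}\qquad\cL_h(\psi)-\cL_{h'}(\psi)\to0
\]
in $L^2$. The convergence is uniform over $c\in\cC$ and over any bounded equicontinuous family of functions $\psi$ that vanish for $t-s\le\delta$. Moreover $\E[\cL_h(\one_{\{t-s\ge\delta\}})^2]\le C_\delta$ for $h\le1/2$.
\end{lem}

\noindent\textbf{Step 1.} By \eqref{heat}, for deterministic $\psi$,
\begin{equation}\label{first}
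\E\,\cL_h(|\psi|)\le C\iint_{s<t}\frac{\sup_x|\psi(s,t,x)|}{t-s}\,ds\,dt.
\end{equation}
Replacing the factor $(t-s)^2$ of $\psi_c$ by $\psi^\delta=(t-s-\delta)_+^2$ therefore costs at most $C\delta$ in $L^1$. By Lemma~\ref{lem:moments}, $\cL_h(\psi_c)$ is uniformly Cauchy in $L^1$. Its limit $J$ satisfies $\E[J]\le C$.

\medskip\noindent\textbf{Step 2.} Let $R^\square(h)$ be the infimum of the integral in \eqref{defR} over functions that are constant on each square of the grid. If $\mu(Q)$ is the time spent in $Q$, the formula for a variance gives
\[
LR^\square(h)=L\sum_{Q:\,\mu(Q)>0}\frac1{\mu(Q)}\iint_{s<t}(t-s)^2\one_Q(X_s)\one_Q(X_t)\,ds\,dt=\cL_h\big((t-s)^2/\ell_h\big).
\]
We first remove the singularity at $\ell_h=0$. Let $g_\eps(z)=1/\max(z,\eps)$. Let $D_Q$ be the time between the first and last visits to the closure $\bar Q$ before $T$, with $D_Q=0$ if there is no visit. Each square contributes at most $\mu(Q)D_Q^2$ to $R^\square(h)$, so
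\begin{equation}\label{trunc}
0\le LR^\square(h)-\cL_h\big((t-s)^2g_\eps(\ell_h)\big)\le\eps h^2L^2\sum_QD_Q^2.
\end{equation}

By \eqref{heat}, the process started in $\bar Q$ spends an expected time of at least $h^2L/C$ in $Q$ during the next unit of time. The strong Markov property then has two consequences. First, $\sum_Q\P(\bar Q\text{ is visited before }T)\le C/(h^2L)$. Second, for every stopping time $\varsigma$ and $0<u\le T$,
\[
\P\big(\bar Q\text{ is visited during }[\varsigma+u,T]\,\big|\,\cF_\varsigma\big)\le\frac C{h^2L}\int_u^{T+1}\frac{h^2}{r}\,dr.
\]
Take for $\varsigma$ the time of the first visit and integrate against $2u\,du$. We obtain $\E\sum_QD_Q^2\le C/(h^2L^2)$. The right side of \eqref{trunc} thus has expectation at most $C\eps$.

\medskip\noindent\textbf{Step 3.} The densities of $m(s,x)\Gamma+m(t,x)\Gamma'$ are bounded by $Cze^{-z/C}$. In particular $0\le\langle1/z\rangle-\langle g_\eps\rangle\le C\eps$.

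We use M.~Riesz's theorem on one-sided approximation \cite[Chapter~II]{Fre}. It states that if a measure $\nu$ is determined by its moments and $g$ is bounded and continuous, there are polynomials $P_-\le g\le P_+$ with $\int(P_+-P_-)d\nu$ arbitrarily small. Applied to $\nu(dz)=ze^{-z/C}\one_{z>0}dz$, it provides $P_-\le g_\eps\le P_+$ with $\langle P_+-P_-\rangle\le\eps$.

Since $\cL_h$ is a positive measure, Lemma~\ref{lem:moments} applied to $P_\pm$ and \eqref{first} give
\[
\limsup_{h\to0}\E\big|\cL_h\big(\psi^\delta g_\eps(\ell_h)\big)-\cL_h\big(\psi^\delta\langle g_\eps\rangle\big)\big|\le C\eps.
\]
Replacing $\psi^\delta$ by $(t-s)^2$ costs at most $C\delta/\eps$. We let $\delta\to0$ and then $\eps\to0$, and conclude that $LR^\square(h)\to J$ in $L^1$.

\medskip\noindent\textbf{Step 4.} A function admissible in \eqref{defR} oscillates by $O(L^{-2})$ on a square of side $h/L^2$. Conversely, let $f$ be constant on the squares of side $hL^2$, with values in $[0,T]$, and let $d(x)$ be the distance from $x$ to the lines of that grid. Then $f\min(1,d/(Th))$ is admissible in \eqref{defR}. By \eqref{heat}, the expected time spent in $\{d\le Th\}$ is $O(L^{-2})$. Therefore
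\[
R^\square(h/L^2)-CL^{-2}\le R(h)\le R^\square(hL^2)+O_{L^1}(L^{-2}),
\]
and $LR(h)\to J$ in $L^1$.

For fixed $h$, $R(h)$ is a continuous functional of the path, and the law of the path is continuous in $c$. The convergence being uniform, the law of $J$ is continuous in $c$.

\medskip\noindent\textbf{Step 5.} For $h\le\sqrt u/2$, let $A=\cL_h(\one_{[a,a+u]}(s)\one_{[a+2u,a+3u]}(t))$. The lower bound in \eqref{heat} gives $\E[A|\cF_a]\ge u/C$. The last assertion of Lemma~\ref{lem:moments} gives $\E[A^2|\cF_a]\le Cu^2$, after Brownian scaling. By the Paley--Zygmund inequality, $\P(A\ge u/C\,|\,\cF_a)\ge1/C$.

Since $\cL_h(\psi_c)\ge u^2A/C$, applying this with $a=0,3u,6u,\dots$ yields
\[
\P\big(\cL_h(\psi_c)<u^3/C\big)\le(1-1/C)^{\lfloor T/(3u)\rfloor}.
\]
Letting $h\to0$ gives the bound on the lower tail of $J$.\qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

\noindent\textbf{Step 1.} Fix a window and put $\widetilde X_u=(X_{a+Hu}-X_a)/\sqrt H$. Let $\bz$ be the vector of monomials, of length $k$, and let $G=\int_0^1\bz\bz^\top(u,\widetilde X_u)du$. Each block contains the same number of pilot increments, so $\E|G_a-G|\le C\sqrt{\tau/H}$. By the Cauchy--Binet formula,
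\[
k!\det G=\int_{[0,1]^k}\Pi\big((u_j,\widetilde X_{u_j})_{j\le k}\big)^2du,
\]
where $\Pi(y_1,\dots,y_k)=\det(\bz(y_1),\dots,\bz(y_k))$ is a fixed nonzero polynomial.

Let the $u_j$ be uniform, independent of each other and of $X$. By \eqref{heat}, the vector $(u_j,\widetilde X_{u_j})_{j\le k}$ has Gaussian tails and a density that is bounded in $L^{3/2}$. In a ball of radius $r\ge1$, the set $\{|\Pi|\le\eps\}$ has volume at most $Cr^C\eps^{1/C}$, as is true of any nonzero polynomial. H\"older's inequality gives $\P(|\Pi|\le\eps)\le C\eps^{1/C}$.

If $k!\det G<\eps^2/2$, then $|\Pi|\le\eps$ for at least half of the values of $u$. This event therefore has probability at most $2C\eps^{1/C}$. The smallest eigenvalue of $G$ is at least $\det G/(\operatorname{tr}G)^{k-1}$, and $\operatorname{tr}G$ has bounded moments. The first assertion follows.

\medskip\noindent\textbf{Step 2.} On the cylinder in the statement, $|\bz_a|\le C\omega^\alpha$, and $V$ is within $C(\omega\sqrt H)^\alpha$ of its Taylor polynomial at $(a,X_a)$. The remainder in \eqref{Ybias} is smaller than this.

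A window has $n_0=H/(\omega\Delta_n)=H^{-\alpha}/(T\omega)$ pilot increments. By \eqref{epsmom} and Bernstein's inequality for martingales, the average over them of
\[
\bz_a(t_i,x_i)\one_{\{|x_i-X_a|\le\omega\sqrt H\}}V_i\epsilon_i
\]
exceeds $\omega^{\alpha+1}n_0^{-1/2}$ in norm with probability at most $Ce^{-\omega^2/C}$. We take a union bound over the windows and work on $\Omega_n$. In a good window, the normal equations show that the fitted coefficients are within $\omega^CH^{\alpha/2}$ of the Taylor coefficients. Truncation can only reduce the error, since $V$ takes its values in $[2/M,2M]$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here constants may also depend on $\theta_0$, $T_1$ and $T_2$. We integrate by parts against a prior, as in the van Trees inequality \cite{GL}, in a direction chosen from the data. We need the following local version of Gobet's expansion of the score \cite{Gob}.

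\begin{lem}\label{lem:score}
Let $h\le1$. Let $dX_t=\Sigma_\eta(t,X_t)dW_t$, where $W$ is a planar Brownian motion, $\Sigma_\eta$ is smooth in $(\eta,x)$ with bounded derivatives, and $\Sigma_\eta\Sigma_\eta^\top\in\cC$. Let $\partial$ be a partial derivative in $\eta$, and put $A=\Sigma_\eta^{-1}\partial\Sigma_\eta$. Suppose that $\Sigma_\eta$ and $A$ are $C$-Lipschitz in $t$, that their $x$-derivatives of order $j\ge0$ are bounded by $C_jh^{-j}$, and that $A(t,x)=0$ for $x$ outside a set $E$. Given $X_s=x$, put $\xi=u^{-1/2}\Sigma_\eta(s,x)^{-1}(X_{s+u}-x)$. Then, for $u\le h^2$,
\[
\big\|\partial\log p_\eta(s,x;s+u,X_{s+u})-\big(\xi^\top A(s,x)\xi-\operatorname{tr}A(s,x)\big)\big\|_{L^2}\le C\frac{\sqrt u}h\,e^{-\mathrm{dist}(x,E)^2/(Ch^2)}.
\]
\end{lem}

\subsubsection*{Proof of Theorem~\ref{thm:lower} (1)}

\noindent\textbf{Step 1.} We define a submodel and a prior. Let $h=\omega^2\sqrt H$ and $\beta=h^\alpha/\omega$. Choose a smooth compactly supported $\varphi\ge0$ whose translates by $\Z^2$ sum to $1$. Put $\varphi_k(x)=\varphi(x/h-k)$ for $k\in\Z^2$, $|k|\le\omega/h$. There are $N\le C\omega^2h^{-2}$ such functions.

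Let $\Sigma_0$ be the matrix with columns $c_0\be/\sqrt{\be^\top c_0\be}$ and $(1,1)^\top\sqrt{\det c_0/(\be^\top c_0\be)}$. Then $\Sigma_0\Sigma_0^\top=c_0$ and $\be^\top\Sigma_0=(\sqrt{\be^\top c_0\be},0)$. For $\eta=(\eta_*,(\eta_k))\in[-\beta,\beta]^{N+1}$, set
\[
f_\eta(t,x)=\eta_*t+\sum_k\eta_k\varphi_k(x),\qquad\Sigma_\eta=\Sigma_0\operatorname{diag}(e^{f_\eta},1).
\]
The field $\Sigma_\eta\Sigma_\eta^\top$ satisfies \eqref{constraint} with $\vartheta=\vartheta_0+\eta_*$. Since $\|\sum_k\eta_k\varphi_k\|_{C^\alpha}\le C/\omega$, all these parameters belong to $U_\eps(\theta_0)$ for large $n$.

Let $\varpi$ be the product density whose factors are proportional to $(1-z^2/\beta^2)_+^4$. In the rest of this proof, $\P$ is the joint law of $\eta$ and $X$. We denote by $\mathbf p_\eta$ the density of all the observations, and by $\bar{\mathbf p}_\eta$ that of the observations at the endpoints of the windows. The latter generate a $\sigma$-field $\cG$.

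\medskip\noindent\textbf{Step 2.} We choose the direction. For $\gamma\in[0,T]^N$ let $F_\gamma=\sum_k\gamma_k\varphi_k$. Choose a $\cG$-measurable $\gamma$ that minimises $H\sum_a(a-F_\gamma(X_a))^2$, where $a$ runs over the starting times of the windows. Call the minimum $R_n$, and put
\[
\sD=\partial_{\eta_*}-\sum_k\gamma_k\partial_{\eta_k},\qquad w_i=t_i-F_\gamma(x_i),\qquad I_n=2R_n\log n.
\]
Each $F_\gamma$ has values in $[0,T]$ and is $C/h$-Lipschitz. If $f$ is admissible for $R(h\omega)$, the choice $\gamma_k=f(kh)$ approximates $f$ within $C/\omega$ on $\{|x|\le\omega/2\}$. Hence, on $\Omega_n$,
\[
R(h/C)-C/\omega\le R_n\le R(h\omega)+C/\omega,\qquad\Big|\Delta_n\sum_iw_i^2-R_n\Big|\le C/\omega.
\]
We have $\log(1/h)\sim(\log n)/(2\alpha+2)$. By Theorem~\ref{thm:time}, $I_n$ converges in law to the law of $I$ under $\theta_0$, and $r_n^2\,\E\sum_iw_i^2$ is bounded. Also $2r_n^2\sum_iw_i^2-I_n\to0$ in probability.

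\medskip\noindent\textbf{Step 3.} We expand $\Lambda_n=r_n\sD\log(\varpi\mathbf p_\eta)$. In Lemma~\ref{lem:score} we have $A=\partial f_\eta\operatorname{diag}(1,0)$, and $\xi_1^2=Y_i/V_i$ for the $i$-th increment. Thus
\[
\partial\log\mathbf p_\eta-\sum_i\partial f_\eta(t_i,x_i)\epsilon_i
\]
is a sum of martingale differences in the natural filtration, each bounded as in that lemma. By \eqref{heat},
\[
\E\,e^{-\mathrm{dist}(X_t,\,\operatorname{supp}\varphi_k)^2/(Ch^2)}\le\frac{Ch^2}{t+h^2}.
\]
The sum therefore has $L^2$ norm at most $C\sqrt{\log n}$ if $\partial=\partial_{\eta_k}$, and at most $C/h$ if $\partial=\partial_{\eta_*}$. We use only $|\gamma_k|\le T$ and the triangle inequality to sum over $k$. The same argument with $u=H$ applies to $\bar{\mathbf p}_\eta$. We obtain
\begin{equation}\label{scores}
\Big\|\sD\log\mathbf p_\eta-\sum_iw_i\epsilon_i\Big\|_{L^2}+\|\sD\log\bar{\mathbf p}_\eta\|_{L^2}\le\omega^C/H=o(1/r_n),
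\end{equation}
where the last step uses $\alpha>1$.

It remains to bound $\zeta=\sD\log\varpi$. For fixed observations, $\sD$ has constant coefficients, so $\int\sD(\zeta\varpi\bar{\mathbf p}_\eta)d\eta=0$. Integrating over the observations gives
\[
\E[\zeta^2]=-\E[\sD\zeta]-\E[\zeta\,\sD\log\bar{\mathbf p}_\eta].
\]
As $\varpi$ is a product, $\E|\sD\zeta|\le CN\beta^{-2}$. Hence
\[
\|\zeta\|_{L^2}\le C\sqrt N/\beta+\|\sD\log\bar{\mathbf p}_\eta\|_{L^2}\le C\omega^{-2\alpha}\sqrt n+\omega^C/H=o(1/r_n).
\]
We apply Lemma~\ref{lem:clt} for each $\eta$ and integrate against $\varpi$. The sequence $\Lambda_n$ is uniformly integrable, and
\begin{equation}\label{Lambda}
(\Lambda_n,I_n)\to(\sqrt I\,\cN,I)\quad\text{in law},
\end{equation}
where $I$ has its law under $\theta_0$.

\medskip\noindent\textbf{Step 4.} We conclude with the argument behind Klaassen's spread inequality \cite{Kla}. Let $\iota'<\iota$ be continuity points of the law of $I$ with $\P_{\theta_0}(\iota'<I\le\iota)>0$. Let $A_n=\{\iota'<I_n\le\iota\}$ and $e_n=r_n^{-1}(\vartheta-\widetilde\vartheta_n)$.

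The event $A_n$ and the direction $\sD$ depend only on the observations. For smooth bounded $\chi$ with bounded derivative, integration by parts in $\eta$ therefore gives
\[
\E[\chi'(e_n)\one_{A_n}]=-\E[\chi(e_n)\Lambda_n\one_{A_n}].
\]
It follows that $F_n(z)=\P(e_n\le z|A_n)$ is absolutely continuous and that, for every real $y$,
\begin{equation}\label{density}
F_n'(z)=\E[\Lambda_n\one_{\{e_n\le z\}}|A_n]\le\E[(\Lambda_n-y)_+|A_n]+yF_n(z).
\end{equation}
By \eqref{Lambda} and uniform integrability, the last expectation is at most $\E(\sqrt\iota\,\cN-y)_++\eps_n$, where $0<\eps_n\to0$ does not depend on $y$. Let $\Phi$ be the distribution function of $\cN$, and let $\Upsilon=\Phi'\circ\Phi^{-1}$. Minimising over $y$ gives $F_n'\le\sqrt\iota\,\Upsilon(F_n)+\eps_n$, whence
\[
\int_{F_n(-u)}^{F_n(u)}\frac{dq}{\sqrt\iota\,\Upsilon(q)+\eps_n}\le2u.
\]
Among intervals of a given length, the integral is smallest for the one centred at $1/2$. Since $1/\Upsilon=(\Phi^{-1})'$, we obtain
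\[
\limsup_n\P(|e_n|\le u\,|\,A_n)\le2\Phi(u\sqrt\iota)-1.
\]
We sum over a partition of the range of $I$ and let its mesh tend to $0$. This gives $\limsup_n\P(|e_n|\le u)\le\P_{\theta_0}(|\cN|\le u\sqrt I)$. A supremum over $U_\eps(\theta_0)$ is at least an average under $\varpi$, so (1) is proved.\qed

\subsubsection*{Proof of Theorem~\ref{thm:lower} (2)}

We can write $c_0=K_{\vartheta_0}S_0S_0^\top K_{\vartheta_0}^\top$, where $S_0$ is a smooth function of $x$ alone. We use the submodel
\[
\Sigma_\eta(t,x)=K_{\vartheta_0+\eta_*}(t)\Big(S_0(x)+\sum_k\eta_k\varphi_k(x)\Big),
\]
where the $\eta_k$ are now $2\times2$ matrices and each entry has the same prior as before. In this submodel $\overline\sigma$ and $\rho$ do not depend on $t$.

Let $\gamma\in[0,T]^N$ minimise $\sum_a\sum_k\varphi_k(X_a)(a-\gamma_k)^2$, and let $\Xi(t)$ be the value of $K_\vartheta(t)^{-1}\partial_\vartheta K_\vartheta(t)$ at $\vartheta_0$. Let $\sD$ be the derivative in the direction with component $1$ for $\eta_*$ and $-\Xi(\gamma_k)S_0(kh)$ for $\eta_k$. The matrices $\mathbf w_i=\Sigma_\eta^{-1}\sD\Sigma_\eta(t_i,x_i)$ are bounded. On $\Omega_n$ they satisfy
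\[
|\mathbf w_i|^2\le C\sum_k\varphi_k(x_i)(t_i-\gamma_k)^2+Ch^2.
\]
The comparison made in Step~2 then gives $\Delta_n\sum_i|\mathbf w_i|^2\le CR(h\omega)+C/\omega$.

The bound \eqref{scores} and the bound on $\zeta$ still hold, with $w_i\epsilon_i$ replaced by $\sum_{j,l}\mathbf w_i^{jl}\epsilon_i^{jl}$, where $\epsilon_i^{jl}$ is the product $\xi_j\xi_l$ centred given $x_i$. These variables satisfy \eqref{epsmom} with limiting variance $1$ or $2$, and the proof of Lemma~\ref{lem:clt} uses nothing else about $\epsilon_i$. Hence $\E|\Lambda_n|\le C$. The identity in \eqref{density}, without conditioning on $A_n$, shows that $e_n$ has a density bounded by $C$. This proves (2).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cG$ now be generated by $X_T$ and the observations in the pilot intervals. The set $\cI$ and the functions $\widehat V_a$, $\widehat q_i$, $\bar t$ and $a(\cdot)$ are $\cG$-measurable. All sums are over $\cI$.

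\medskip\noindent\textbf{Step 1.} We claim that, for $\cG$-measurable functions $g_i$ bounded by $1$,
\begin{equation}\label{balance}
\E\Big|\Delta_n\sum_i\Big(g_i(x_i)-\int g_i\,\widehat q_i\Big)\Big|\le C\sqrt\tau.
\end{equation}
Let $q_i$ be the conditional density of $x_i$ given $\cG$. Given $\cG$, the blocks are independent, and each contributes at most $2\tau$ in absolute value. Thus \eqref{balance} holds with $q_i$ in place of $\widehat q_i$. It remains to show that $\E\|q_i-\widehat q_i\|_{L^1}\le C\sqrt\tau$.

Let $s'<t_i<s''$ be the endpoints of the bridge. By the Markov property, $q_i$ is the density of $x_i$ given $(X_{s'},X_{s''})$. By \eqref{frozen} and the Lipschitz continuity of $c$, the law of $(x_i,X_{s''})$ given $X_{s'}$ is within $C\sqrt\tau$, in total variation, of the corresponding law for Brownian motion with matrix $c(s',X_{s'})$. Conditioning on $X_{s''}$ at most doubles the expected distance. Finally,
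\[
\E|\widehat c-c(s',X_{s'})|\le C\big(\sqrt\tau+\sqrt{\omega\Delta_n/\tau}\big)\le C\sqrt\tau
\]
because $\alpha>1$. This proves \eqref{balance}.

By definition of $\bar t$, the function $\sum_i(t_i-\bar t)\widehat q_i$ vanishes identically. Hence, for every bounded $\cG$-measurable function $g$, with no smoothness required,
\begin{equation}\label{orth}
\Delta_n\sum_iw_i\,g(x_i)=O_\P\big(\sqrt\tau\,\|g\|_\infty\big).
\end{equation}

\medskip\noindent\textbf{Step 2.} We identify the information. Put
\[
S_n=\Delta_n\sum_iw_i^2,\qquad R_n=\Delta_n\sum_i\int(t_i-\bar t)^2\,\widehat q_i,\qquad I_n=2R_n\log n.
\]
By \eqref{balance}, $S_n-R_n=O_\P(\sqrt\tau)$. The function $\bar t$ minimises the expression defining $R_n$ among all functions. On $\Omega_n$ we have $\int|x-X_t|\,\widehat q_i(x)dx\le C\omega\sqrt\tau$ for $t\in[t_i,t_{i+1}]$. Inserting any function admissible for $R(\omega^2\sqrt\tau)$ gives
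\begin{equation}\label{up}
R_n\le R(\omega^2\sqrt\tau)+C/\omega.
\end{equation}

For the converse, we bound $\nabla\bar t=\sum_j(t_j-\bar t)\nabla\widehat q_j/\sum_j\widehat q_j$. Let $\mu_j$ be the mean of $\widehat q_j$. Its covariance matrix has eigenvalues between $\tau/(C\omega)$ and $C\tau$. We work on $\Omega_n$, at a point $x$ within $\sqrt\tau$ of some $x_i$, $i\in\cI$. The denominator is then at least $\widehat q_i(x)\ge e^{-C\omega^3}$. The terms with $|x-\mu_j|>\omega^2\sqrt\tau$ contribute at most $n^Ce^{-\omega^4/C}$ to the numerator. The other terms satisfy $|\nabla\widehat q_j|\le C\omega^3\tau^{-1/2}\widehat q_j$. Therefore $|\nabla\bar t(x)|\le C\omega^3\tau^{-1/2}$.

Since $0\le\bar t\le T$, the restriction of $\bar t$ to $\{x_i:i\in\cI\}$ is $\omega^4\tau^{-1/2}$-Lipschitz for large $n$. It extends to a function from $\R^2$ to $[0,T]$ with the same constant, so
\begin{equation}\label{low}
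R(\sqrt\tau/\omega^4)\le S_n+C\omega^5\sqrt{\Delta_n/\tau}+T^2(T-\Delta_n|\cI|).
\end{equation}
The last term has expectation at most $C\omega^{-1/C}$, by Proposition~\ref{prop:pilot}. Since $\log(1/\sqrt\tau)\sim(\log n)/(2\alpha+2)$, it follows from \eqref{up}, \eqref{low} and Theorem~\ref{thm:time} that
\begin{equation}\label{info}
I_n\to I\qquad\text{and}\qquad2r_n^2\sum_iw_i^2\to I\qquad\text{in probability}.
\end{equation}
By \eqref{orth} with $g=\bar t-a(\cdot)$, we also have $2r_n^2\sum_iw_i(t_i-a(x_i))\to I$ in probability.

\medskip\noindent\textbf{Step 3.} We expand the numerator. Let $\varrho_i=V_i/\widehat V^i$. By \eqref{Ybias},
\[
Z_i=\log V_i+\varrho_i\epsilon_i+O\big((\varrho_i-1)^2+\Delta_n^{(\alpha\wedge2)/2}\big).
\]
Define the $\cG$-measurable function
\[
g(x)=\one_{\{|x-X_{a(x)}|\le\omega\sqrt H\}}\log\frac{V(a(x),x)}{\widehat V_{a(x)}(a(x),x)}.
\]
On $\Omega_n$ the indicator equals $1$ at each $x_i$, $i\in\cI$. The constraint \eqref{constraint} then gives
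\[
\log V_i-\log\widehat V_{a(x_i)}(a(x_i),x_i)=2\vartheta(t_i-a(x_i))+g(x_i).
\]
By Proposition~\ref{prop:pilot}, $\|g\|_\infty+\max_i|\varrho_i-1|\le\omega^CH^{\alpha/2}$ with probability tending to $1$. Using \eqref{orth} and $nH^{\alpha+1}=1$, we get
\[
r_n\sum_iw_i\,g(x_i)=O_\P\big(\omega^C\sqrt{n\tau H^\alpha}\big)=O_\P\big(\omega^C\sqrt{\tau/H}\big)=o_\P(1).
\]
Moreover $nr_n\big(\omega^CH^\alpha+\Delta_n^{(\alpha\wedge2)/2}\big)\to0$, because $\alpha>1$. As $I$ and $1/I$ are tight by Theorem~\ref{thm:time}, we obtain
\[
r_n^{-1}(\widehat\vartheta_n-\vartheta)=\frac{r_n\sum_iw_i\varrho_i\epsilon_i+o_\P(1)}{I_n+o_\P(1)}.
\]
The weights $w_i\varrho_i\one_{\{i\in\cI\}}$ are bounded and $\cH_i$-measurable, and the number of pilot intervals is $n^{1/(\alpha+1)+o(1)}$. By \eqref{info}, Lemma~\ref{lem:clt} applies. Thus the conditional law of $\sqrt{I_n}\,r_n^{-1}(\widehat\vartheta_n-\vartheta)$ given $\cG$ converges in probability to the standard Gaussian law. Together with \eqref{info}, this proves (1).

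\medskip\noindent\textbf{Step 4.} Step~3 also shows that
\[
\sup_{\theta\in\Theta}\big|\P_\theta(|\widehat\vartheta_n-\vartheta|>ur_n)-\P_\theta(|\cN|>u\sqrt I)\big|\to0.
\]
Mollifying $c$ in $x$ preserves \eqref{constraint} and all the bounds that define $\Theta$. Smooth parameters are therefore dense for the uniform norm. The equality in (2) follows from Theorem~\ref{thm:lower} and the continuity of the law of $J$. The limits in $u$ follow from the tightness of $J$ and $1/J$.

For (3), fix $\theta$ and first take $b=0$. Every integrable functional of the path is an $L^1$ limit of $\cG$-measurable variables, since $\tau\to0$. The conditional convergence of Step~3 therefore implies stable convergence. For a general drift, ellipticity and Girsanov's theorem show, after localisation, that the law of $X$ is absolutely continuous with respect to $\P_\theta$. Stable convergence is preserved under such a change of measure.\qed

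\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:clt}}

Let $i+d_i$ be the first element of $S$ larger than $i$. By the Markov property, conditioning a function of $(x_i,x_{i+1})$ on $\cH_i$ amounts to conditioning it on $(x_i,x_{i+d_i})$. Put $\bar\epsilon_i=\E[\epsilon_i|\cH_i]$. We claim that
\begin{equation}\label{bridge}
\E|\bar\epsilon_i|\le C/d_i,\qquad\E\big|\E[\epsilon_i^2|\cH_i]-2\big|+\E[\bar\epsilon_i^2]\le Cd_i^{-1/2}.
\end{equation}
We may assume that $d_i\ge2$. For a measurable $g$ with $|g|\le1$, let
\[
U(y)=\int g(x_i,z)\,p(t_{i+1},y;t_{i+d_i},z)\,dz.
\]
By \eqref{heat}, $\|\nabla^jU\|_\infty\le C(d_i\Delta_n)^{-j/2}$ for $j\le2$. Expanding $U$ at $x_i$ and using \eqref{epsmom}, we get
\begin{align*}
\big|\E[\epsilon_iU(x_{i+1})|x_i]\big|&\le C\Delta_n\big(\|\nabla U\|_\infty+\|\nabla^2U\|_\infty\big)\le C/d_i,\\
\big|\E[(\epsilon_i^2-2)U(x_{i+1})|x_i]\big|&\le C\Delta_n^{1/2}\big(1+\|\nabla U\|_\infty\big)\le Cd_i^{-1/2}.
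\end{align*}
Taking for $g$ the sign of the relevant conditional expectation gives two of the bounds in \eqref{bridge}. The third follows from $\E[\bar\epsilon_i^2]\le(\E|\bar\epsilon_i|)^{1/2}(\E|\epsilon_i|^3)^{1/2}$.

Over the indices with $\{i,i+1\}\not\subset S$, we have $\sum1/d_i\le Cn^{1/2-\eps}\log n$ and $\sum d_i^{-1/2}\le Cn^{3/4}$. Set $\cM_n=r_n\sum_iw_i(\epsilon_i-\bar\epsilon_i)$. By \eqref{bridge}, it differs from $r_n\sum_iw_i\epsilon_i$ by $o_{L^1}(1)$. It is a martingale sum for $(\cH_i)$, with predictable variance $2r_n^2\sum_iw_i^2+o_{L^1}(1)$. This proves the first assertion.

The fourth moments of its increments sum to $O(nr_n^4)=o(1)$. Let $A_n\in\cG$ have probabilities bounded away from $0$. Under $\P(\cdot|A_n)$, the variable $\cM_n/\sqrt{I_n}$ is still a martingale sum, and its predictable variance tends to $1$. It is asymptotically standard Gaussian by \cite[Corollary~3.1]{HH}. As the events $A_n$ are arbitrary, the conditional characteristic functions converge in probability.\qed

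\subsection{Proof of Lemma~\ref{lem:moments}}

We use the classical method of grouping nearby times in the moments of an occupation measure; see for instance \cite{Dyn}. Let $p_{s,t,s',t'}$ be the joint density of $(X_s,X_t,X_{s'},X_{t'})$, and put
\[
\mathcal B(\psi,\psi')=\int\psi(s,t,x)\psi'(s',t',y)\,p_{s,t,s',t'}(x,x,y,y)\,ds\,dt\,ds'dt'dx\,dy.
\]
After expanding the squares, it suffices to prove that
\begin{equation}\label{mixed}
\E\big[\cL_h(\psi\ell_h^j)\,\cL_{h'}(\psi'\ell_{h'}^{j'})\big]\to\mathcal B\big(\psi\langle z^j\rangle,\psi'\langle z^{j'}\rangle\big)
\end{equation}
in two cases: $h=h'$, and $j=j'=0$. We may take $\psi,\psi'\ge0$.

\subsubsection*{The limit for fixed $x$ and $y$}

Let $x$, $y$ and $x_0$ be distinct. The left side of \eqref{mixed}, before integration in $(x,y)$, is $L^{-j-j'}$ times an integral over $j+j'+4$ times. These are $s,t$ and $j$ auxiliary times, labelled $x$, and $s',t'$ and $j'$ auxiliary times, labelled $y$. We split the integral according to their order.

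By the Markov property, the expectation is bounded above and below by products of one kernel for each gap $[r,r+u]$ between consecutive times. If the gap joins the labels $z$ and $z'$, we average $p(r,\cdot\,;r+u,\cdot)$ over the square of $z'$, and the kernel is the supremum or the infimum of this average over the square of $z$. The first gap starts from $(0,x_0)$.

Call a gap \emph{short} if its two labels agree and $u\le\delta/(j+j'+4)$, and split the integral further according to which gaps are short. By \eqref{heat} and \eqref{frozen}, both kernels of a short gap are at most $C/(u+h^2)$, and for $u\ge h^2$ they equal
\[
\frac{m(r,z)}{2u}\big(1+O(\sqrt u+h^2/u)\big).
\]
Divided by $L$, they converge as measures in $u$ to the mass $m(r,z)$ at $0$, uniformly in $r$. The kernels of every other gap converge boundedly to $p(r,z;r+u,z')$.

Call a maximal set of times joined by short gaps a \emph{cluster}. Since $t-s>\delta$ and $t'-s'>\delta$, the times $s,t,s',t'$ belong to four different clusters. Hence there are at most $j+j'$ short gaps. Each contributes a factor $O(L)$, so the terms with fewer short gaps vanish in the limit.

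In the remaining terms there are exactly four clusters, and each collapses to a point. If $k$ auxiliary times join $s$ and $j-k$ join $t$, they can be chosen and ordered in $\binom jk(k+1)!\,(j-k+1)!$ ways. Since $\E\,\Gamma^k=(k+1)!$, the resulting factor is
\[
\sum_{k=0}^j\binom jk(k+1)!\,(j-k+1)!\;m(s,x)^km(t,x)^{j-k}=\langle z^j\rangle(s,t,x).
\]
The same holds for the label $y$. The four remaining gaps produce $p_{s,t,s',t'}(x,x,y,y)$.

\subsubsection*{Domination}

Let $\kappa(z)=(1+\log_+(1/|z|))e^{-|z|^2/C}$, and suppose first that $h=h'$. A kernel joining different labels has integral in $u$ at most $C\kappa(x-y)$. This follows from \eqref{heat} if $|x-y|\ge4h$; otherwise the integral is at most $CL\le C\kappa(x-y)$. Likewise, the first gap contributes at most $C\kappa(x-x_0)$ or $C\kappa(y-x_0)$. A gap with equal labels contributes $O(L)$ if it is short and $O(1)$ otherwise. At least one gap joins different labels. The integrand in $(x,y)$ is thus bounded by the integrable function
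\begin{equation}\label{dom}
C\big(\kappa(x-x_0)+\kappa(y-x_0)\big)\sum_{k=1}^{j+j'+3}\kappa(x-y)^k.
\end{equation}
This bound does not use the continuity of $\psi$, so it also proves the last assertion of the lemma.

Now let $h\ne h'$ and $j=j'=0$, so that there are no short gaps. We integrate the joint density over the four times before averaging over the squares. For each order of the times, the result is at most a constant times a product of one factor $\kappa(z-x_0)$ and one to three factors $\kappa(z'-z'')$. Here $z'\in Q_h(x)$, $z''\in Q_{h'}(y)$, and $z$ lies in one of these squares. The average of $\kappa(z'-z'')^4$ over the two squares is at most $C\kappa(x-y)^4$, after enlarging the constant in $\kappa$. The same is true of the first factor. H\"older's inequality gives \eqref{dom} again.

Dominated convergence proves \eqref{mixed}. The convergence is uniform because \eqref{heat} and \eqref{frozen} are uniform, and the functions $p$, $m$, $\psi$ and $\psi'$ range over equicontinuous families.\qed

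\subsection{Proof of Lemma~\ref{lem:score}}

We use the standard estimates of Malliavin calculus for uniformly elliptic equations \cite[Chapters~1 and~2]{Nua}. They also show that $p_\eta$ is continuously differentiable in $\eta$, as in \cite{Gob}. Write $\Sigma=\Sigma_\eta(s,x)$, $A_0=A(s,x)$ and $\lambda=\sqrt u/h\le1$. Let $\chi=e^{-\mathrm{dist}(x,E)^2/(Ch^2)}$, where $C$ may depend on the exponent $q$ below. Note that $|A_0|\le C\chi$.

The rescaled process $\widetilde X_r=u^{-1/2}(X_{s+ur}-x)$, $r\in[0,1]$, solves $d\widetilde X=\widetilde\Sigma(r,\widetilde X)dW$ for a new Brownian motion $W$, where $\widetilde\Sigma(r,z)=\Sigma_\eta(s+ur,x+\sqrt u\,z)$. Define $\widetilde A$ in the same way. The Lipschitz constants in $r$ and all spatial derivatives of positive order of $\widetilde\Sigma$ and $\widetilde A$ are $O(\lambda)$. The Burkholder and Gronwall inequalities give
\[
\widetilde X_1=\Sigma W_1+O(\lambda)\quad\text{in }\mathbb D^{2,q}
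\]
for every $q$. By ellipticity, the inverse of the Malliavin matrix $\mathsf M$ of $\widetilde X_1$ has bounded moments. Hence $\mathsf M^{-1}=(\Sigma\Sigma^\top)^{-1}+O(\lambda)$ in $\mathbb D^{1,q}$.

The derivative $\dot X=\partial\widetilde X$ starts from $0$ and solves the linear equation
\[
d\dot X=(\dot X\cdot\nabla\widetilde\Sigma)\,dW+\widetilde\Sigma\widetilde A\,dW.
\]
At each time $r$, the source term and its gradient vanish unless $X_{s+ur}\in\bar E$. This event has probability at most $C\chi$. By H\"older's inequality and the same estimates as before,
\[
\dot X_1=\Sigma A_0W_1+O(\lambda\chi)\quad\text{in }\mathbb D^{1,q}.
\]

Let $D$ be the Malliavin derivative and $\operatorname{div}$ its adjoint. Put $U_r=(D_r\widetilde X_1)^\top\mathsf M^{-1}\dot X_1$. For every test function $g$,
\[
\partial\,\E\,g(\widetilde X_1)=\E[\nabla g(\widetilde X_1)\cdot\dot X_1]=\E[g(\widetilde X_1)\operatorname{div}U],
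\]
so the score equals $\E[\operatorname{div}U\,|\,\widetilde X_1]$. The three expansions above give $U=A_0W_1+O(\lambda\chi)$ in $\mathbb D^{1,2}(L^2([0,1];\R^2))$. The operator $\operatorname{div}$ is continuous from this space to $L^2$, so
\[
\operatorname{div}U=W_1^\top A_0W_1-\operatorname{tr}A_0+O_{L^2}(\lambda\chi).
\]
Replacing $W_1$ by $\xi=\Sigma^{-1}\widetilde X_1$ costs $O_{L^2}(\lambda\chi)$. The leading term is then a function of $\widetilde X_1$, and taking conditional expectations completes the proof.\qed

\end{document}
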